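# The Cost of Computing a Saddle Point of a First-Order Image Fusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Huang and Zhu minimize a non-convex image fusion energy by an augmented Lagrangian method, whose convergence theorem assumes a saddle point at the penalty parameter $\gamma$. We determine the computational value of this assumption. For fixed model parameters, measured in pixel units, the assumption allows the global minimizer to be computed with $2^{O(\gamma\ln^2\gamma)}$ operations per pixel and per bit of accuracy. In an explicit non-convex range of parameters we prove two lower bounds. First, on stripe images that have a saddle point, the augmented Lagrangian method started with zero multiplier converges to a wrong limit, and the window radius needed to make local search exact is of order $\gamma$. Second, under the randomized exponential time hypothesis, no algorithm solves all $N\times N$ instances with a saddle point in time $2^{O(\gamma^{1-\varepsilon})}N^{O(1)}$, for any $\varepsilon>0$. The hard instances have polynomially bounded contrast and precision.

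**AMS subject classifications:** 65K10, 68Q17, 90C26, 94A08

**Key words:** Image fusion, augmented Lagrangian, saddle point, lower bound.

## 1. Introduction

Non-convex penalties on the image gradient preserve edges and contrast, but they make global minimization difficult. To fuse an infrared image $u$ with a visible image $v$, Yang, Huang and Zhu [20] write the fused image as $v+q$ and minimize

$$\int_\Omega \big[\phi_a(|\nabla q|)+\eta|\nabla q|^2\big]dx+\frac\lambda2\int_\Omega q^2dx+\frac\alpha2\int_\Omega\big(q-(u-v)\big)^2dx. \tag{1.1}$$

The potential, due to Zhu [21], is

$$\phi_a(t)=\begin{cases}t^2/(2a), & |t|\le a,\\ a\ln(|t|/a)+a/2, & |t|>a.\end{cases}$$

They use an augmented Lagrangian method (ALM) modeled on the convex case [18]. Theorem 3.1 of [20] states that if the augmented Lagrangian has a saddle point and the penalty satisfies $\gamma+2\eta>1/a$, then the iterates converge to the image component of that saddle point. This component is a global minimizer. We therefore ask how much the existence of a saddle point helps, when any algorithm may be used.

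Rockafellar [15] related saddle points of non-convex augmented Lagrangians to second-order stability of the problem. For the alternating method, Wang *et al.* [17] proved convergence to stationary points for large penalties. Xie *et al.* [19] proved local convergence and gave a scalar example with a cycle. These results do not bound the cost of finding a saddle point. Alexeev and Ward [1] proved NP-hardness of truncated quadratic regularization, but their forward operator is part of the input and no saddle point is assumed.

The closest work in spirit concerns stable instances of discrete problems [7]. Friggstad *et al.* [10] solved stable clustering instances in fixed dimension by local search. Angelidakis *et al.* [2] solved stable planar independent set instances using Baker's technique [4]. Paradise [14] obtained hardness of stable satisfiability from strong probabilistically checkable proofs of polynomial length. We know of no earlier matching bounds in terms of the penalty of an augmented Lagrangian.

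Let $h$ be the mesh size, and fix $a,\eta>0$ and $m=(\lambda+\alpha)h^2$. Our lower bounds assume

$$a(m+8\eta)<2. \tag{1.2}$$

Some restriction is necessary, because the energy is convex for large $m$. The values $a=2$, $\eta=10^{-4}$, $m\le0.8$ used in [20] satisfy (1.2). We prove three results.

- If a saddle point exists at penalty $\gamma\ge2$, then an image that is optimal in every window of radius $C\gamma$ is the global minimizer. The minimizer can be computed with $2^{O(\gamma\ln^2\gamma)}$ operations per pixel and per bit (Theorem 3.1).
- Under (1.2), for every large $\gamma$ there are images with a saddle point on which the ALM, started with zero multiplier, converges to a non-minimizer that is optimal in every window of radius $c\gamma$ (Theorem 4.1). For one parameter set of [20], a single image contradicts [20, Theorem 3.1] at every admissible penalty (Example 4.1).
- Under (1.2) and the randomized exponential time hypothesis, the exponent $\gamma^{1+o(1)}$ cannot be lowered to $\gamma^{1-\varepsilon}$ by any algorithm (Theorem 6.1). This is the main result. Its instances have gray values in $[0,1]$ when $h=1/N$.

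A direct NP-hardness reduction would not give the last bound. It encodes $n$ variables in about $n^2$ pixels with a gap of order one, which guarantees a saddle point only for $\gamma$ of order $n^2$. To reach $\gamma\approx n$ we protect the solution by an error-correcting code, and we cancel the unwanted interactions in the image to superpolynomial accuracy.

Section 2 relates saddle points to quadratic growth. Section 3 gives the upper bound, and Section 4 treats stripe images. Sections 5 and 6 prove the main result, and Section 7 concludes.

## 2. The discrete model and its saddle points

Let $\Omega=\{1,\dots,N\}^2$, and let $D=(D_1,D_2)$ be the forward differences, set to zero where they would leave $\Omega$. Then $\|D\|^2\le8$. The *cell* at $x$ consists of the pixels $x,x+e_1,x+e_2$. Put

$$\psi(t)=\phi_a(t)+\eta t^2,\qquad \Phi(p)=\phi_a(|p|),\qquad \Psi(p)=\psi(|p|).$$

After gray values are divided by $h$, the discrete energy and augmented Lagrangian of [20] become, up to an additive constant and a positive factor,

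$$E(q)=\sum_x\Psi(Dq(x))+\frac m2\|q-f\|^2,\qquad f=\frac{\alpha(u-v)}{(\lambda+\alpha)h},$$

$$\mathcal L_\gamma(q,p;\mu)=\sum_x\Psi(p(x))+\frac m2\|q-f\|^2+\langle\mu,p-Dq\rangle+\frac\gamma2\|p-Dq\|^2 .$$

This scaling leaves the penalty unchanged. A *saddle point* is a triple with

$$\mathcal L_\gamma(q^*,p^*;\mu)\le\mathcal L_\gamma(q^*,p^*;\mu^*)\le\mathcal L_\gamma(q,p;\mu^*)\quad\text{for all }q,p,\mu.$$

The gradients of $\Psi$ and $E$ are Lipschitz with constants $L=1/a+2\eta$ and $\Lambda=m+8L$. Unless stated otherwise, $c,C>0$ depend only on $a,\eta,m$. We say that $E$ has *growth* $\kappa>0$ at $q^*$ if

$$E(q)-E(q^*)\ge\kappa\|q-q^*\|^2\quad\text{for all }q.$$

**Lemma 2.1.** *If $\mathcal L_\gamma$ has a saddle point, then $E$ has growth $m^2/(4\Lambda+32(L+\gamma))$ at $q^*$. Conversely, if $E$ has growth $\kappa$ at $q^*$, then $\mathcal L_\gamma$ has a saddle point with image $q^*$ for every $\gamma\ge L+4L^2/\kappa$.*

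*Proof.* Write $\sigma=\nabla\Psi(Dq)$, $\sigma^*=\nabla\Psi(Dq^*)$ and $\Delta=E(q)-E(q^*)$. Taylor's formula gives

$$\Big|\mathcal L_\gamma(q,Dq+z;-\sigma^*)-E(q)-\langle\sigma-\sigma^*,z\rangle-\frac\gamma2\|z\|^2\Big|\le\frac L2\|z\|^2. \tag{2.1}$$

At a saddle point, $p^*=Dq^*$, $\mu^*=-\sigma^*$, and $q^*$ minimizes $E$. Minimizing the upper bound in (2.1) over $z$ yields $\|\sigma-\sigma^*\|^2\le2(L+\gamma)\Delta$. A gradient step shows that $\|\nabla E(q)\|^2\le2\Lambda\Delta$. The first claim now follows from

$$m(q-q^*)=\nabla E(q)-D^T(\sigma-\sigma^*).$$

Conversely, the lower bound in (2.1) gives $\mathcal L_\gamma(q,p;-\sigma^*)\ge E(q)-4L^2\|q-q^*\|^2/(\gamma-L)\ge E(q^*)$. □

Both lower bounds use the following double well.

**Lemma 2.2.** *Let $0<k<1/a$ and $2\sqrt{ak}<\beta<1+ak$. Then*

$$V(t)=\phi_a(t)+\frac k2t^2-\beta t$$

*has exactly two local minimizers $0<t_-<a<t_+$. Both are nondegenerate, and $t_+$ is the largest critical point. The difference $V(t_+)-V(t_-)$ has derivative $t_--t_+$ in $\beta$ and vanishes at one value $\beta_k$. If $\bar t$ is the midpoint of $t_\pm$ at $\beta_k$, then uniformly for $\beta$ near $\beta_k$,*

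$$V(t)\ge V(t_\pm)+c_k(t-t_\pm)^2\quad\text{when }\pm(t-\bar t)\ge0,\qquad c_k>0. \tag{2.2}$$

*Proof.* The function $V'+\beta$ is negative for $t<0$. It increases to $1+ak$ on $[0,a]$, decreases to $2\sqrt{ak}$ on $[a,\sqrt{a/k}]$, and then increases to infinity. This describes the critical points. It also shows that $V(t_+)-V(t_-)$ has opposite signs at the two ends of the range of $\beta$. The derivative follows from $V'(t_\pm)=0$.

Inequality (2.2) holds near $t_\pm$ by nondegeneracy. It holds elsewhere because, at $\beta_k$, the function has no other minimizer and grows quadratically. □

## 3. A window method for the saddle point

For $x\in\mathbb Z^2$, let $B_j(x)=\{y\in\Omega:|y-x|_\infty\le j\}$. Call $q$ *$j$-optimal* if no change inside a single window $B_j(x)$ lowers $E$.

Our argument combines shifted windows, as in [4], with a decay estimate. For decay estimates near a nondegenerate local solution, see [16].

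**Algorithm 3.1.** Window method with integer parameters $J,Q$.

1. Set $q=f$ and $r=r_0:=1+\max f-\min f$.
2. For each pixel $x$, minimize $E$ over the images $\hat q$ that equal $q$ outside $B_{2J}(x)$ and satisfy $\hat q(y)-q(y)\in(r/Q)\{-Q,\dots,Q\}$ inside. Record $\hat q(x)$.
3. Replace $q$ by the recorded values and $r$ by $r/2$. Repeat from Step 2 until $r\le\varepsilon$.

**Theorem 3.1.** *Let $a,\eta,m>0$ and $\gamma\ge2$, and suppose that $\mathcal L_\gamma$ has a saddle point.*

*(i) If $j\ge C\gamma$, then $q^*$ is the only $j$-optimal image.*

*(ii) For suitable $J,Q$ and $0<\varepsilon\le1/2$, Algorithm 3.1 returns $q$ with $\|q-q^*\|_\infty\le\varepsilon$. It uses $2^{O(\gamma\ln^2\gamma)}N^2\ln(r_0/\varepsilon)$ arithmetic operations and evaluations of $\Psi$.*

*Proof.* By Lemma 2.1, $E$ has growth $\kappa=c/\gamma$. For $j\ge1$, let $B=B_j(x)$ and $\partial B=B_{j+1}(x)\setminus B_{j-1}(x)$. Suppose that $w$ is supported in $B$ and $w'$ outside $B$. Only cells contained in $\partial B$ meet both supports, so

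$$\big|E(q^*+w+w')-E(q^*+w')-E(q^*+w)+E(q^*)\big|\le L\sum|Dw||Dw'|\le8L\|w\|_{\partial B}\|w'\|_{\partial B}.$$

Apply this to two images $q,\tilde q$ that agree outside $B$. Since $\kappa\|w\|^2\le E(q^*+w)-E(q^*)\le\frac\Lambda2\|w\|^2$, we obtain

$$E(q)-E(\tilde q)\ge\kappa\|q-q^*\|_B^2-8L\|q-q^*\|_{\partial B}^2-\Lambda\|\tilde q-q^*\|_B^2. \tag{3.1}$$

(i) Let $q$ be $j$-optimal. Take $\tilde q=q^*$ on $B$ and sum (3.1) over $x\in\mathbb Z^2$. Each pixel lies in $(2j+1)^2$ sets $B$ and in $8(2j+1)$ sets $\partial B$. Hence $q=q^*$ once $2j+1>64L/\kappa$.

(ii) Truncation to $[\min f,\max f]$ does not increase $E$, so $\|q-q^*\|_\infty\le r$ initially. Assume this bound before Step 2. Fix $x$, and put

$$A_j=\|\hat q-q^*\|^2_{B_j(x)},\qquad e=2\Lambda(4J+1)^2r^2/Q^2.$$

For $1\le j<2J$, compare $\hat q$ with the image obtained from it by inserting on $B_j(x)$ the permitted values nearest to $q^*$. By (3.1),

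$$\kappa A_{j-1}\le 8L(A_{j+1}-A_{j-1})+e.$$

This holds even if Step 2 is solved only to additive accuracy $e/2$. Equivalently,

$$A_{j+1}-e/\kappa\ge\big(1+\kappa/(8L)\big)(A_{j-1}-e/\kappa).$$

Since $A_{2J}\le4r^2(4J+1)^2$, it follows that

$$|\hat q(x)-q^*(x)|^2\le e/\kappa+4r^2(4J+1)^2\big(1+\kappa/(8L)\big)^{-J}.$$

The right side is at most $r^2/4$ for suitable $J=O(\gamma\ln\gamma)$ and $Q=O(J\sqrt\gamma)$. Thus each sweep halves the error bound.

To solve a window problem, scan its pixels row by row and use dynamic programming on the last $O(J)$ values. This costs $(2Q+1)^{O(J)}=2^{O(\gamma\ln^2\gamma)}$ operations. □

Because inexact minimization is allowed, the bound also holds for bit operations on rational data, up to a polynomial in the bit length and $\ln(1/\varepsilon)$.

## 4. The augmented Lagrangian method on stripe images

The ALM of [20] starts from $q^0=f$. It minimizes $\mathcal L_\gamma$ in $p$, then in $q$, and then adds $\gamma(p-Dq)$ to $\mu$. Both subproblems have unique solutions when $\gamma>1/a-2\eta$, and we solve them exactly. The initial multiplier is not specified in [20]; we take $\mu^0=0$.

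Let $N$ be even. Let $\chi$ be constant on columns, with successive values $-\frac12,\frac12,\frac12,-\frac12$ repeated periodically.

**Theorem 4.1.** *Assume (1.2). For every sufficiently large $\gamma$ there is $t_0>0$ such that the following holds for $f=t_0\chi$ and all even $N$. The functional $\mathcal L_\gamma$ has a saddle point, but the ALM converges to an image $q^+\ne q^*$. This image is $j$-optimal whenever $j\le c\gamma$ and $2j+1<N$.*

*Proof.* Split each row into dominoes occupying columns $2i-1,2i$. On each domino write $q=t\chi+r$, with scalars $t,r$. Put $k=m/2+2\eta<1/a$ and $\beta=mt_0/2$. Up to an additive constant,

$$E(q)\ge\sum_{\text{dominoes}}\big[V(t)+mr^2\big]+\sum_{x_1\text{ even}}\psi(D_2q(x)), \tag{4.1}$$

with equality for multiples of $\chi$.

Choose $t_0$ so that $\beta=\beta_k-\delta$, with $\delta>0$ small. By Lemma 2.2,

$$c\delta\le V(t_+)-V(t_-)\le C\delta,\qquad V(t)-V(t_-)\ge c\delta(t-t_-)^2 .$$

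Thus $E$ has growth $c\delta$ at $q^*=t_-\chi$. By Lemma 2.1, a saddle point exists when $\delta=C_1/\gamma$ with a large constant $C_1$.

We have $|D\chi|\in\{0,1\}$ and $D^TD\chi=2\chi$. By induction, the iterates are $q^i=t^i\chi$ and $\mu^i=\frac m2(t^i-t_0)D\chi$, where $t^0=t_0$ and $t^{i+1}=T(t^i)$. The map $T$ is given by

$$T(t)=\frac{\frac m2t+\gamma\pi(t)}{\frac m2+\gamma},\qquad \psi'(\pi(t))+\gamma\pi(t)=\gamma t-\frac m2(t-t_0).$$

Since $\gamma>1/a-2\eta>m/2$, this map is continuous and increasing, and $T(t)-t$ has the sign of $-V'(t)$. Also $t_0>t_+$, since $V'>0$ on $[t_0,\infty)$. Therefore $t^i$ decreases to $t_+$, and $q^+=t_+\chi$.

Now let $q=q^+$ outside $2j+1<N$ rows, and consider one column of dominoes in (4.1). If all its values $t$ are at least $\bar t$, it contributes at least as much as for $q^+$.

Otherwise it contains adjacent dominoes $(t,r)$ and $(t',r')$ with $t\ge\bar t>t'$. By (2.2), the excess of the column is at least

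$$c(t-t_+)^2+c(t'-t_-)^2+mr^2+mr'^2+\psi\big(\pm\tfrac12(t-t')+r-r'\big)-C\delta(2j+1).$$

The first five terms cannot all be small, so their sum is at least a positive constant. The excess is therefore nonnegative for $j\le c\gamma$. □

**Example 4.1.** Take the parameters of the "Lamplight" experiment in [20]: $a=2$, $\eta=10^{-4}$, $h=0.01$, $\lambda=200$, $\alpha=300$. Let $v=0$ and $u=0.15+0.3\chi$. Then $m=0.05$ and $f=9+18\chi$, where the constant only shifts the iterates.

Here $\beta=0.45$, $t_-=0.8568\ldots$ and $t_+=9.5238\ldots$. As above, the ALM converges to $9+t_+\chi$ for every admissible penalty $\gamma>0.4998$.

Nevertheless, $q^*=9+t_-\chi$ and $\mu^*=-\psi'(t_-)D\chi$ give a saddle point for every such $\gamma$. Dropping nonnegative terms as in (4.1), it suffices to show that

$$\psi(\pi)-\psi(t_-)-\psi'(t_-)(\pi-t_-)+\frac m4(t-t_-)^2+\frac\gamma2(\pi-t)^2\ge0$$

for all $\pi,t$. This is clear for $\pi\le a$. For $\pi=ax$ with $x>1$, minimizing over $t$ and dividing by $a$ leaves at least

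$$\frac12+\ln x-\tau x+\frac{\tau^2}2+0.024(x-\tau)^2,\qquad \tau=t_-/a\in(0.428,0.429).$$

On $[1,5]$ we have $\ln x\ge0.4(x-1)$, so this is at least $0.19-0.029x>0$. For $x\ge5$, it is at least $\frac12+\ln5-\tau^2/2-\tau^2/0.096>0$.

Thus [20, Theorem 3.1] fails as stated. The limit is a local minimizer, a possibility that the authors mention after their theorem.

## 5. Stable puzzles

A *puzzle of size $K$* is a rectangular array of square tiles with at most $K$ rows and columns. Each tile carries a nonempty relation $\mathcal R\subset\{\pm1\}^4$ on its sides. A labeling assigns one sign to every side, with neighboring tiles sharing a side. A *solution* violates no relation.

The puzzle is *$S$-stable* if it has a solution such that every labeling violating $\Delta$ tiles differs from that solution on at most $S\Delta$ sides. In particular, the solution is unique.

We need hard puzzles with $S$ almost linear in the number of encoded variables. The construction adapts the polynomial encoding of Babai *et al.* [3]. Closeness to a canonical proof is the requirement studied in [11, 14]. We prove the form we need. In this section constants may depend on $d$ and $C_0$.

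**Lemma 5.1.** *Let $\mathbb F$ be a field with $b$ elements and $1\le k\le b/(4d)$. Suppose that $P:\mathbb F^d\to\mathbb F$ is a polynomial of degree less than $k$ on all but $\Delta\le c_db^{d-2}$ axis-parallel lines. Then $P$ differs at no more than $C_db\Delta$ points from a polynomial of degree less than $k$ in each variable.*

*Proof.* For $d=1$, take $c_1<1$, so that $\Delta=0$. Let $d>1$ and take $c_d$ small.

Let $T$ be the set of $t$ for which the slice $x_d=t$ has at most $c_{d-1}b^{d-3}$ exceptional lines. Then $|T|\ge b/2$. Induction gives polynomials $Q_t$, $t\in T$, with at most $C_{d-1}b\Delta$ disagreements in total. Interpolate $k$ of them in $x_d$ to obtain a polynomial $Q$.

At most $(C_{d-1}b+1)\Delta\le b^{d-1}/2$ lines in direction $d$ are exceptional or contain a disagreement. On all others, $Q(\cdot,t)=Q_t$ for every $t\in T$. By the Schwartz–Zippel lemma, these equalities hold identically.

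Consider a non-exceptional line in direction $d$ on which $P$ and $Q$ are not identical. It contains at least $|T|-k\ge b/4$ of the counted disagreements. There are thus at most $4C_{d-1}\Delta$ such lines, and we can take $C_d=4C_{d-1}+1$. □

**Proposition 5.1.** *Fix $d\ge2$ and $C_0$. A 3-CNF formula with $n$ variables and at most $C_0n$ clauses can be transformed in polynomial time into a puzzle of size $O(n^{1+3/d})$. If the formula has exactly one satisfying assignment, then the puzzle is $O(n^{1+17/d})$-stable, and the assignment can be read from its solution.*

*Proof. Step 1: polynomial tables.* Put $n_0=\lceil(3C_0n)^{1/d}\rceil$. Let $b=|\mathbb F|$ be the least power of two above a large constant times $n_0$, so that $b^d=O(n)$. Choose $\mathbb H\subset\mathbb F$ with $n_0$ elements, and identify the literal occurrences with points of $\mathbb H^d$.

Let $\pi$ cycle the occurrences of each variable, and let $\pi'$ cycle those in each clause. Let $P_{\rm sat}(x)\in\{0,1\}$ be the value satisfying the literal at $x$. Unused points are fixed by both permutations and have $P_{\rm sat}=0$. Satisfying assignments then correspond bijectively to functions $P_0$ on $\mathbb H^d$ for which

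$$P_0^2-P_0,\qquad P_0\circ\pi-P_0,\qquad \prod_{j=0}^2(P_0-P_{\rm sat})\circ\pi'^j \tag{5.1}$$

all vanish. Extend $P_0$ and $P_{\rm sat}$ to polynomials of individual degree less than $n_0$.

Every permutation of $\mathbb H^d$ is a product of $2d-1$ permutations, each changing only one coordinate. This is the routing theorem of [6], and the factors are found in polynomial time by bipartite edge coloring. On $\mathbb H^d$, composition with a factor has the form

$$P\longmapsto\sum_{y\in\mathbb H}M_y(x)\,P(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_d), \tag{5.2}$$

where the $M_y$ are known polynomials of individual degree less than $n_0$. Lagrange interpolation from $\mathbb H$ in one coordinate also has this form. A function vanishes on $\mathbb H^d$ exactly when interpolating it in all $d$ coordinates gives zero.

Hence (5.1) can be checked by a program with $O(1)$ instructions acting on tables $\mathbb F^d\to\mathbb F$. Each instruction is an operation (5.2), a pointwise arithmetic operation, or an assertion that a table is zero. The resulting tables $P_j$ have individual degrees less than known bounds $k_j=O(n_0)$, with $k_0=n_0$. These bounds do not depend on $b$.

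*Step 2: tests.* Regard all table entries as unknowns. Test each degree bound on each axis-parallel line, and each instruction at each point. There are $O(b^d)$ tests, and each entry occurs in $O(b)$ of them. If the formula has exactly one satisfying assignment, exactly one family of tables passes all tests.

Suppose that $\Delta\le cb^{d-2}$ tests fail, with $c$ small. By Lemma 5.1, changing $O(b\Delta)$ entries makes every table a polynomial of the prescribed degrees. At most $O(b^2\Delta)<b^d/2$ tests then fail. Each instruction is now an equation between polynomials of total degree $O(n_0)<b/2$, so it holds identically. The corrected tables are therefore the solution.

If $\Delta>cb^{d-2}$, the total number of entries is $O(b^2\Delta)$. In both cases, at most $O(b^2\Delta)$ entries are wrong.

*Step 3: Boolean constraints.* Write the entries in binary, and compute each test by a circuit with $O(b^3)$ gates. Introduce a variable and a constraint for each gate, and require each output to be true. This gives $O(b^{d+3})$ variables and constraints. Each constraint has three arguments, with repetitions allowed, and each variable occurs $O(b^4)$ times.

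If $\Delta$ constraints fail, then at most $\Delta$ tests fail. Hence $O(b^3\Delta)$ circuits have a wrong input or a failed constraint, and $O(b^6\Delta)$ variables are wrong.

*Step 4: the puzzle.* Use one row for each variable and three consecutive columns for each constraint. Each tile equates its left and right sides, and also its upper and lower sides. Where a column meets the row of its argument, all four sides must be equal.

Add a top row. In each group of three, the outer tiles pass their column values to the middle tile, which checks the constraint. Unused sides are required to be $+1$. The size is $K=O(b^{d+3})$.

Given a labeling that violates $\Delta$ tiles, read an assignment from the left ends of the rows. Only $O(b^4\Delta)$ columns contain a violated tile or belong to a variable whose row contains one. So the assignment violates $O(b^4\Delta)$ constraints and has $O(b^{10}\Delta)$ wrong variables. All wrong sides then lie in $O(b^{14}\Delta)$ rows and columns. Thus $S=O(b^{14}K)=O(n^{1+17/d})$. □

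## 6. A lower bound for every algorithm

The randomized exponential time hypothesis (rETH) asserts that, for some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT with $n$ variables in time $O(2^{\delta n})$.

**Theorem 6.1.** *Fix rational $a,\eta,m>0$ satisfying (1.2), and let $0<\varepsilon<1$. Consider inputs consisting of an integer $\gamma$ and an $N\times N$ image $f$ such that*

$$f(x)\in N^{-1}\mathbb Z,\qquad \|f\|_\infty\le\sqrt N, \tag{6.1}$$

*and $\mathcal L_\gamma$ has a saddle point. Under rETH, no randomized algorithm finds $q$ with $\|q-q^*\|_\infty\le1/N$ on all such inputs, with probability at least $2/3$, in time $2^{O(\gamma^{1-\varepsilon})}N^{O(1)}$.*

For $h=1/N$, fixed $\alpha/(\lambda+\alpha)$ and large $N$, these data come from $v=1/2$ and an image $u$ with values in $[0,1]$.

We encode a puzzle by bistable cells on a checkerboard of high contrast. The use of planar spin systems to encode computation follows [5, 9]. Here the interactions are dictated by the model, and we may choose only the image.

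On $\ell^2(\mathbb Z^2)$, let $G=(m+2\eta D^TD)^{-1}$, and let $\Gamma(z)$ be the $2\times2$ convolution kernel of $DGD^T$. The matrix $\Gamma_0=\Gamma(0)$ is positive definite. By symmetry, $\mathbf n=(1,1)/\sqrt2$ is an eigenvector; call its eigenvalue $g$. Define $\omega>0$ by $\cosh\omega=1+m/(4\eta)$.

**Lemma 6.1.** *Under (1.2), $g>a$. Moreover, $|\Gamma(z)|\le Ce^{-\omega|z|}$, and*

$$\mathbf n\cdot\Gamma(\pm je_i)\mathbf n\sim-cj^{-1/2}e^{-\omega j}\qquad(j\to\infty),$$

*where the left side is the same in all four directions.*

*Proof.* Let $\nu=(\mathbf 1_{e_1}+\mathbf 1_{e_2}-2\cdot\mathbf 1_0)/\sqrt2$. Then $\|\nu\|^2=3$ and $\|D\nu\|^2=16$. The Cauchy–Schwarz inequality gives $g=\langle\nu,G\nu\rangle\ge9/(3m+32\eta)>a$.

If $|\theta|=\omega$, then $\cosh\theta_1+\cosh\theta_2\le1+\cosh\omega$, so $e^{-\theta\cdot x}$ is a supersolution of $m+2\eta D^TD$. The maximum principle gives $0\le G(x)\le G(0)e^{-\omega|x|}$, which bounds $\Gamma$.

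Finally, put $\cosh\omega_\xi=\cosh\omega+1-\cos\xi$. Fourier transformation in $x_2$ gives

$$\mathbf n\cdot\Gamma(je_1)\mathbf n=\int_{-\pi}^{\pi}\frac{(e^{-\omega_\xi}+e^{i\xi}-2)(e^{\omega_\xi}+e^{-i\xi}-2)}{16\pi\eta\sinh\omega_\xi}\,e^{-j\omega_\xi}\,d\xi.$$

The exponent $\omega_\xi$ has a unique, nondegenerate minimum at $\xi=0$, where the numerator is negative. Laplace's method gives the asymptotic formula. The other directions follow by symmetry. □

Apply Lemma 2.2 with $k=1/g$ and $\beta=\beta_k$. Set $\delta=(t_+-t_-)/2$ and $\beta'=\beta_k-\bar t/g$, and define

$$W(y)=\Phi(\bar t\mathbf n+y)+\tfrac12y\cdot\Gamma_0^{-1}y-\beta'\mathbf n\cdot y+\text{const},\qquad \min W=0.$$

Removing the component of $y$ orthogonal to $\mathbf n$ lowers $W$. So $W$ vanishes exactly at $\pm\delta\mathbf n$. It is smooth with positive definite Hessian there, and it grows quadratically. Let $\Theta_\pm$ be the local inverses of $\nabla W$ at these two points.

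For a block matrix, $\|B\|_\infty$ denotes the largest row sum of block norms. It bounds the Euclidean operator norm when $B$ is symmetric. We write $\operatorname{dist}$ for Hamming distance.

**Lemma 6.2.** *Let $Z$ be finite, let $B$ be symmetric, and put*

$$F(y)=\sum_{z\in Z}W(y_z)+\tfrac12\langle y,By\rangle-\langle\xi,y\rangle,\qquad \|B\|_\infty,\|\xi\|_\infty\le\epsilon_1,$$

*with $\epsilon_1$ sufficiently small. For each $s\in\{\pm1\}^Z$, the function $F$ has a unique minimizer $y^s$ on $\{y:s_z\mathbf n\cdot y_z\ge0\text{ for all }z\}$. Write $H(s)=F(y^s)$. Then*

$$y^s_z=\Theta_{s_z}\big(\xi_z-(By^s)_z\big)=s_z\delta\mathbf n+O(\epsilon_1). \tag{6.2}$$

*If $H(s)-H(s^*)\ge\kappa\operatorname{dist}(s,s^*)$ for all $s$, with $0<\kappa\le1$, then $F$ has growth $c\kappa$ at $y^{s^*}$.*

*Proof.* The contraction principle in the maximum norm gives a solution of (6.2), which is a critical point of $F$. If $y'$ is sufficiently close to $\pm\delta\mathbf n$ and $\pm\mathbf n\cdot y\ge0$, then

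$$W(y)\ge W(y')+\nabla W(y')\cdot(y-y')+c|y-y'|^2.$$

For $y$ in a fixed small disc around the well, this is strong convexity. Outside that disc, it follows from $W(y)\ge c|y\mp\delta\mathbf n|^2$ and the smallness of $W(y')$ and $\nabla W(y')$. Summation gives $F(y)\ge H(s)+c\|y-y^s\|^2$ on the stated set.

By (6.2), we also have $\|y^s-y^{s^*}\|\le C\epsilon_1\|y^s-y^{s^*}\|+C\operatorname{dist}(s,s^*)^{1/2}$. Hence $\|y^s-y^{s^*}\|^2\le C\operatorname{dist}(s,s^*)$, and the growth estimate follows. □

Let $R$ be a large integer. A *layout* is a finite set $Z\subset\mathbb Z^2$ with fields $|\zeta_z|\le e^{-5\omega R}$ and with the following geometry. Certain pairs, called *bonds*, are axis-parallel and have length $5R$, $6R$ or $7R$. All other pairs have distance at least $5\sqrt2R$. To a layout we associate

$$\boldsymbol\Gamma=(\Gamma(z-z'))_{z,z'\in Z},\qquad B=\boldsymbol\Gamma^{-1}-\operatorname{diag}(\Gamma_0^{-1}),\qquad \xi_z=\zeta_z\mathbf n/\delta.$$

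Put $J_j=-(\delta/g)^2\,\mathbf n\cdot\Gamma(je_1)\mathbf n$, which is positive for large $j$.

**Lemma 6.3.** *For a layout, Lemma 6.2 applies, and*

$$H(s)=\sum_{\text{bonds }\{z,z'\}}J_{|z-z'|}s_zs_{z'}-\sum_z\zeta_zs_z+\sum_zr_z(s),\qquad |r_z|\le Ce^{-5\sqrt2\omega R}.$$

*The remainders are continuous in $\zeta$. If two layouts and their spins agree within distance $\varrho\ge7R$ of $z$, then their remainders at $z$ differ by at most $Ce^{-\omega\varrho/2}$.*

*Proof.* The sites are $5R$-separated. By Lemma 6.1, the off-diagonal part $\Gamma'$ of $\boldsymbol\Gamma$ has norm $O(e^{-5\omega R})$, and its non-bond part has norm $O(e^{-5\sqrt2\omega R})$. The Neumann series gives

$$B=-\Gamma_0^{-1}\Gamma'\Gamma_0^{-1}+O(e^{-10\omega R}).$$

With $y=y^s$ and $U=By$, define

$$r_z=W(y_z)+\tfrac12y_z\cdot U_z-\xi_z\cdot y_z+\zeta_zs_z-\tfrac12\sum_{z'\text{ bonded to }z}J_{|z-z'|}s_zs_{z'}.$$

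The bound and the continuity follow from (6.2).

For locality, the definition of $B$ gives

$$\Gamma_0U_x=-\sum_{x'\in Z\setminus\{x\}}\Gamma(x-x')\big(U_{x'}+\Gamma_0^{-1}\Theta_{s_{x'}}(\xi_{x'}-U_{x'})\big).$$

Let $U'$ belong to the second layout. Let $X$ be the maximum of $|U_x-U'_x|e^{\omega(\varrho-|x-z|)/2}$ over sites within distance $\varrho$ of $z$. Subtract the two equations, using the Lipschitz bound for $\Theta_\pm$ inside this ball and boundedness outside it. We obtain $X\le Ce^{-5\omega R/2}(X+1)$, so $X\le1$. Since $r_z$ is a Lipschitz function of $U_z$, the claim follows. □

**Lemma 6.4.** *For every nonempty $\mathcal R\subset\{\pm1\}^4$ there is a planar multigraph with four terminals in cyclic order on its outer face, with couplings $\pm1$ and integer fields, whose spin energy has the following properties. Its minimizers restrict bijectively to $\mathcal R$ on the terminals. For each $i\in\mathcal R$, some vertex $z_i$ has spin $+1$ in minimizer $i$ and spin $-1$ in all other minimizers.*

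*Proof.* Take a circuit of AND and NOT gates that computes the indicator of $\mathcal R$ and the indicator of each of its elements. Draw it upward from its four inputs, and replace crossings by planar crossover circuits [13].

Assign energy $1-ss'$ to a wire and $1+ss'$ to a NOT gate. For an AND gate with inputs $s,s'$ and output $s''$, use

$$3+ss'-2ss''-2s's''-s-s'+2s'',$$

representing couplings of magnitude two by parallel edges. Each expression is nonnegative and vanishes exactly on correct values. Finally, add $1-s$ at the output indicating $\mathcal R$. □

**Proposition 6.1.** *Fix parameters as in Theorem 6.1. From a puzzle of size $K$, with $K$ large, one can compute in polynomial time a list of images satisfying (6.1) with $N=K^9$. If the puzzle is $S$-stable with $S\ge1$, then one listed image has a saddle point for every $\gamma\ge SK^{o(1)}$. The solution of the puzzle can be read from any $1/N$-approximation of its minimizer.*

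*Proof.* There are at most $4K^2$ sides, so we may assume $S\le4K^2$. Set

$$R=\lceil\sqrt{\ln K}\rceil,\qquad \ell=60R^3,\qquad \epsilon=J_{7R},\qquad \epsilon_2=C\ell^2e^{-5\sqrt2\omega R}.$$

Then $\epsilon=K^{-o(1)}$, and $e^{-c\ell}$ is smaller than every negative power of $K$. Since $5\sqrt2>7$, we also have $\epsilon_2=o(\epsilon)$.

*Step 1: the layout.* Subdivide selected edges of the lattice $30R\,\mathbb Z^2$ into bonds in one of three ways. Call bonds of length $5R$ or $6R$ *strong*. When every strong bond joins opposite spins, the effect on the end spins $s,s'$ is as follows.

| Bond lengths divided by $R$ | Effect |
|---|---|
| $5,5,5,5,5,5$ | $s=s'$ |
| $6,6,6,6,6$ | $s=-s'$ |
| $5,6,7,6,6$ | energy $\epsilon ss'$ |

Any such selection has the geometry of a layout.

Draw each graph of Lemma 6.4 on a bounded number of these lattice edges. A vertex becomes a tree of edges of the first kind, and its field, multiplied by $\epsilon$, is placed at one lattice vertex of that tree. An edge becomes a path with one edge of the third kind, and one of the second kind if its coupling is negative. The remaining edges of the path are of the first kind.

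Put this drawing at the center of a square of side $\ell$. Connect its terminals to the midpoints of the sides by straight arms of the first kind. Assemble the squares according to the puzzle, with neighbors sharing their midpoint site.

Let $I_T$ be the bond and field energy of tile $T$. Since $J_{5R}/\epsilon$ and $J_{6R}/\epsilon$ tend to infinity, its minimizers correspond bijectively to the relation of $T$. Every other state costs at least $\epsilon$ more. Call $T$ *sound* if its spins minimize $I_T$.

*Step 2: canceling the remainders.* The type of a tile consists of its relation and the set of sides on which it has a neighbor. There are boundedly many types. For each type, add fields $\theta_i/2$ at its indicator sites $z_i$, where $|\theta_i|\le\epsilon_2$. Up to a constant, these add $-\theta_i$ to the bond and field energy of state $i$.

Let $r_T$ be the sum of the remainders in $T$, with shared sites weighted by one half. Then $|r_T|\le\epsilon_2$.

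For each type, form a reference layout consisting of one tile, with its arms continued to distance $\ell/4$ into the neighbors that are present. Extend state $i$ along these arms by alternating spins. Let $\rho_i(\theta)$ be the resulting value of $r_T$. The map $\rho$ is continuous and sends the cube $[-\epsilon_2,\epsilon_2]^{\mathcal R}$ into itself. By Brouwer's theorem, we can choose $\theta=\rho(\theta)$.

If $T$ and its neighbors are sound, the full configuration agrees with a reference configuration within distance $\ell/4$ of $T$. By Lemma 6.3, the added energy then cancels $r_T$ up to $C\ell^2e^{-\omega\ell/8}$. If $\Delta$ tiles are unsound, this cancellation fails on at most $5\Delta$ tiles, each contributing $O(\epsilon_2)$.

Let $s^*$ encode the solution. Every $s\ne s^*$ has $\Delta\ge1$, so

$$H(s)-H(s^*)\ge(\epsilon-C\epsilon_2)\Delta-CK^2\ell^2e^{-\omega\ell/8}\ge\epsilon\Delta/2 .$$

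By stability, $s$ differs from $s^*$ in at most $(1+2S)\Delta$ tiles. Therefore

$$H(s)-H(s^*)\ge\frac{\epsilon\Delta}2,\qquad \operatorname{dist}(s,s^*)\le3S\ell^2\Delta. \tag{6.3}$$

*Step 3: the image.* Place the layout at the center of $\Omega$, and put $M=K^4$. Let $\bar q$ be the checkerboard with values $\pm M$, except that

$$\bar q(z)=0,\qquad \bar q(z+e_1)=\bar q(z+e_2)=\bar t/\sqrt2\qquad(z\in Z).$$

Then $D\bar q=\bar t\mathbf n$ on $Z$. On every other cell, $|D\bar q|\ge M-\bar t$, apart from the corner cell where $D$ is identically zero.

Write $A=m+2\eta D^TD$ on $\Omega$ and $Yw=(Dw(z))_{z\in Z}$. We want

$$mf=A\bar q+Y^T(\beta'\mathbf n+\xi_z)_{z\in Z}+O(1/N) \tag{6.4}$$

in the maximum norm. The right side is determined by the layout and boundedly many bounded real numbers: $\bar t/\sqrt2$ and the components of $\beta'\mathbf n+\xi_z$ for each type. Try all multiples of $1/N$ in a bounded interval for these numbers, and round $f$ to multiples of $1/N$. This gives polynomially many images satisfying (6.1), one of which satisfies (6.4). Fix that image.

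*Step 4: quadratic growth.* Let $q^*=\bar q+w^*$ minimize $E$. Since $|\nabla\Phi|\le1$, the Euler–Lagrange equation gives $\|Aw^*\|_\infty\le C$. The maximum principle gives $\|w^*\|_\infty\le C$. Thus $|Dq^*|\ge M/2$ on the nontrivial cells outside $Z$.

For $|P|\ge M/2$ and all $p$,

$$|\nabla\Phi(P)|\le C/M,\qquad |\Phi(P+p)-\Phi(P)-\nabla\Phi(P)\cdot p|\le C|p|^2/M.$$

The second estimate follows from the Hessian bound when $|p|\le M/4$, and from the Lipschitz bound otherwise. Linearizing $\Phi$ at $Dq^*$ outside $Z$ therefore gives

$$|E(\bar q+w)-E^\circ(w)-\text{const}|\le C\|w-w^*\|^2/M, \tag{6.5}$$

where, for some $e$ with $\|e\|_\infty\le C/M$,

$$E^\circ(w)=\tfrac12\langle w,Aw\rangle-\langle e,w\rangle+\sum_{z\in Z}\big[\Phi(\bar t\mathbf n+Dw(z))-(\beta'\mathbf n+\xi_z)\cdot Dw(z)\big].$$

By reflection at the boundary of $\Omega$, the matrix $\boldsymbol\Gamma_N=YA^{-1}Y^T$ differs from $\boldsymbol\Gamma$ by $O(e^{-cN})$. Use the $A$-orthogonal decomposition

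$$w=A^{-1}Y^T\boldsymbol\Gamma_N^{-1}y+w_0,\qquad y=Yw,\quad Yw_0=0.$$

It splits $E^\circ$ into an $m$-strongly convex quadratic in $w_0$ and a function $F(y)$ as in Lemma 6.2. The coefficients $B,\xi$ of this function differ from those of the layout by $O(1/M)$.

The points $y^s$ are bounded in the maximum norm. Comparing minimizers shows that each $H(s)$ changes by at most $C|Z|/M=o(\epsilon)$. Hence (6.3) persists with $\epsilon/4$ in place of $\epsilon/2$. By Lemma 6.2, $E^\circ$ has growth

$$\kappa=c\,\epsilon/(S\ell^2)\ge K^{-2-o(1)}$$

at a point $w^\circ$ whose spins are $s^*$.

By (6.5),

$$0\le E(\bar q+w^\circ)-E(q^*)\le(C/M-\kappa)\|w^\circ-w^*\|^2.$$

Since $1/M=o(\kappa)$, we get $w^\circ=w^*$, and $E$ has growth $\kappa/2$. Lemma 2.1 supplies a saddle point for all $\gamma\ge CS\ell^2/\epsilon=SK^{o(1)}$.

Finally, (6.2) gives $\mathbf n\cdot Dq^*(z)=\bar t+s_z^*\delta+o(1)$. Comparison with a fixed threshold recovers $s^*$ from an approximation of $q^*$. □

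*Proof of Theorem 6.1.* Suppose that such an algorithm exists. Choose $d$ with $(1+18/d)(1-\varepsilon)<1$.

Given a 3-CNF formula with $n$ variables and $O(n)$ clauses, apply Propositions 5.1 and 6.1 with $K=\Theta(n^{1+3/d})$. Run the algorithm on every listed image with $\gamma=\lceil n^{1+18/d}\rceil$, stopping it at its time bound. Decode the outputs and test the resulting assignments. If the formula has exactly one satisfying assignment, this finds it with probability at least $2/3$ in time $2^{o(n)}$.

We finish with two published results. The sparsification lemma [12] states that, for each $\delta>0$, a 3-CNF formula can be rewritten in time $2^{\delta n}n^{O(1)}$ as a disjunction of at most $2^{\delta n}$ 3-CNF formulas on the same variables, each with $O_\delta(n)$ clauses. If the original formula has at most one solution, so does each of these. Hence satisfiability of 3-CNF formulas with at most one solution can be decided in randomized time $O(2^{2\delta n})$, for every $\delta>0$.

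Calabro *et al.* [8] proved that such algorithms, for every $\delta>0$, imply the same for unrestricted 3-SAT. This contradicts rETH. □

## 7. Conclusions

A saddle point at a fixed penalty makes the fusion model globally solvable with a number of operations linear in the number of pixels, although the ALM need not find the solution. Under (1.2), exact local search needs windows of radius proportional to the penalty. Under rETH as well, the exponent in the cost $2^{\gamma^{1+o(1)}}$ is optimal among algorithms polynomial in the image size.

The window method is a theoretical tool, and its constants are large. Our lower bounds do not cover non-convex parameters outside (1.2). Theorem 6.1 also does not cover gray values in $[0,1]$ with a mesh size that stays fixed as the image grows.
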